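# A short proof of asymptotic optimality for Poisson assemble-to-order systems with growing back-order costs

Claude

*Autonomous unpublished manuscript*

**Abstract**

Van Jaarsveld and Scheller-Wolf showed that a common way of running an assemble-to-order (ATO) system is asymptotically optimal when all back-order costs are multiplied by a growing factor. The policy sets base-stock levels by ignoring simultaneous stock-outs (ISS), and allocates components first-come first-serve (FCFS). We give a short, self-contained proof in their model: independent Poisson demands, deterministic lead times, and at most one unit of each component per product.

We place the ISS cost and the optimal cost between two sums of newsvendor costs whose penalties differ by a constant factor. For large penalties, one extra unit of each component makes up for that factor.

The argument also sharpens the result. Beyond an explicit penalty threshold, the optimality gap is at most the cost of holding one unit of every component. The original asymptotic bound was about three times as large, and no smaller multiple is valid for all systems.

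**Keywords:** Assemble-to-order systems, Base-stock policies, First-come first-serve allocation, Newsvendor bounds, Asymptotic optimality

## 1 Introduction

An Assemble-to-Order (ATO) system stocks components and builds products once they are demanded. Controlling it optimally is hard, because a product needs all of its components at once, while products compete for the components they share. A practical response is to keep a base stock of each component, to allocate first-come first-serve (FCFS), and to choose the base-stock levels as if no demand ever waited for two components together. This last simplification is called ignoring simultaneous stock-outs (ISS).

Van Jaarsveld and Scheller-Wolf (2015), hereafter vJSW, study this policy for Poisson demand, deterministic lead times and unit component usage. Their main theoretical result, Proposition 4, lets all back-order costs grow in proportion. It says that the relative cost gap then vanishes, both against the best FCFS policy and against the best policy overall. Their proof also gives an asymptotic bound of $(3+\epsilon)\sum_j h_j$ on the absolute gap, where $h_j$ is the holding cost rate of component $j$. We ask two questions in the same setting:

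1. Can the result be proved without examining how a competing policy behaves?
2. How large can the absolute gap be when back-order costs are high?

For the first question, let $p$ be the factor multiplying the back-order costs, and let $N_j(c)$ be the optimal newsvendor cost of component $j$ under shortage penalty $c$. For suitable constants $\alpha>\beta>0$ and all large $p$, we show that

$$
\sum_j N_j(\beta p)\;\le\;\text{optimal cost}\;\le\;\text{ISS cost}\;\le\;\sum_j N_j(\alpha p)\;\le\;\sum_j N_j(\beta p)+\sum_j h_j .
$$

The first and third inequalities are bookkeeping. The last holds because, far in the Poisson tail, one more unit of stock divides the expected shortage by at least $\alpha/\beta$. The left-hand side tends to infinity, and the result follows.

The same chain bounds the gap in the second question by $\sum_j h_j$. A single-product example shows that the coefficient 1 cannot be lowered.

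Section 2 discusses earlier work. Section 3 sets up the model and states the three inequalities, Section 4 gives the results, and Section 5 concludes. The proofs are in Appendix A.

## 2 Literature review

**ISS base-stock levels:** Lu and Song (2005) introduced these levels. They also gave the cost identity and the waiting-time bound behind our Proposition 1, which we derive again for completeness.

The only earlier proof of asymptotic optimality that we know is that of vJSW. It combines optimality conditions for the ISS levels with two-sided estimates of the Poisson tail. It then singles out the components for which a competing policy stays three or more units below the ISS level for a positive fraction of the time, with positive probability. The resulting back-order cost is shown to be quadratic in the ISS level, and so to outweigh any saving in holding cost. Our description and numbering follow the manuscript of May 6, 2014; we have not seen the online supplement to the journal version.

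**Lower bounds for ATO systems:** Doğru et al. (2010) bound the average cost by minimizing the expected cost at a single instant. Reiman et al. (2023) use this approach with general deterministic lead times, and we adopt their cost criterion. DeValve et al. (2020) obtain a lower bound for the one-period ATO problem from a decomposition into newsvendor problems. Our Proposition 2 is an elementary combination of these two ideas.

**High-penalty limits:** Our overall plan comes from Huh et al. (2009), who study a single item with lost sales. They bound its cost on both sides by newsvendor costs. They then show, for a large class of demand distributions, that multiplying the penalty by a constant changes the newsvendor cost by a factor tending to one. Bijvank et al. (2014) and Bu et al. (2024) develop this approach further. Our Proposition 3 is an additive version of that insensitivity property for Poisson demand, with a direct proof.

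The ingredients are thus close to known ones. Our contribution is to combine them into a short proof of the theorem of vJSW that also yields the best constant.

## 3 Methods

Section 3.1 describes the model. Sections 3.2 and 3.3 give the upper and lower bounds, and Section 3.4 compares them.

### 3.1 Model and preliminaries

There are finite sets $\mathcal I$ of products and $\mathcal J$ of components. Product demands form independent Poisson processes, assembly takes no time, and unmet demand is back-ordered. The data are as follows:

- $\lambda^i>0$: the demand rate of product $i$.
- $\mathcal J^i\ne\emptyset$: the components of product $i$, each needed in one unit.
- $\mathcal I_j$: the products that use component $j$. Unused components are discarded, so $\mathcal I_j\neq\emptyset$.
- $l_j>0$: the deterministic lead time of component $j$, with $\bar l:=\max_j l_j$.
- $h_j>0$: the holding cost rate of component $j$, with $h^i:=\sum_{j\in\mathcal J^i}h_j$.
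- $pb^i$: the back-order cost rate of product $i$. Here $b^i>0$ is fixed and $p\in\{1,2,\dots\}$.
- $\lambda_j:=\sum_{i\in\mathcal I_j}\lambda^i$ and $\mu_j:=\lambda_jl_j$.

A policy orders and allocates whole units. It may randomize and use the entire history, but its decisions up to any time are independent of later demand. Its state at time $t$ is described by:

- $H_j(t)$: the stock of component $j$ on hand, including committed stock.
- $B^i(t)$: the back-orders of product $i$, with $B_j(t):=\sum_{i\in\mathcal I_j}B^i(t)$.
- $Y_j(t)$: the inventory position, which is $H_j(t)-B_j(t)$ plus the units on order.

Let $D_j(t)$ be the demand for component $j$ in $(t-l_j,t]$. It is Poisson with mean $\mu_j$, and independent of $Y_j(t-l_j)$. The units delivered in $(t-l_j,t]$ are exactly those on order at $t-l_j$, and assembly leaves $H_j-B_j$ unchanged. So every policy satisfies

$$
H_j(t)-B_j(t)=Y_j(t-l_j)-D_j(t),\qquad t\ge\bar l. \tag{1}
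$$

The cost rate is $R(t):=\sum_j h_jH_j(t)+p\sum_i b^iB^i(t)$. The cost of a policy is $\limsup_{T\to\infty}T^{-1}\int_0^T\mathbb E R(t)\,dt$. Appendix B shows that our results also hold with the expectation taken outside the limit.

Let $D_j$ be a Poisson variable with mean $\mu_j$. For $y\in\mathbb Z$ and $c>0$, define

$$
L_j(y):=\mathbb E(D_j-y)^+,\qquad G_j(y,c):=h_j\mathbb E(y-D_j)^++cL_j(y),\qquad N_j(c):=\min_{y\in\mathbb Z}G_j(y,c).
$$

Directly from the definition,

$$
G_j(y,c)=h_j(y-\mu_j)+(h_j+c)L_j(y), \tag{2}
$$

$$
G_j(y+1,c)-G_j(y,c)=h_j-(h_j+c)\,\mathbb P(D_j>y). \tag{3}
$$

The difference (3) is negative for $y<0$ and positive for large $y$, so the minimum is attained at some $y\ge0$. Clearly $N_j$ is nondecreasing. Finally, put

$$
\alpha:=\max_{i}\,(b^i+h^i),\qquad \beta:=\min_{i}\,b^i/|\mathcal J^i|,
$$

so that $\alpha>\beta>0$.

### 3.2 The ISS base-stock levels under FCFS

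A base-stock policy with levels $s_j\in\{0,1,\dots\}$ starts with $s_j$ units of component $j$ and reorders one unit at each demand for it. Thus $Y_j\equiv s_j$. Under FCFS, the units of each component are committed to demands in order of arrival, and a demand is filled as soon as all its units are present.

Let $B^i_j(t)$ count the product $i$ demands whose unit of component $j$ has not arrived by time $t$. The ISS heuristic treats $B^i$ as if it were $\sum_{j\in\mathcal J^i}B^i_j$, which leads to the objective

$$
C_{\rm iss}(\vec s\,):=\sum_j h_j(s_j-\mu_j)+\sum_i(pb^i+h^i)\sum_{j\in\mathcal J^i}\mathbb EB^i_j(t),\qquad t\ge \bar l. \tag{4}
$$

This is objective (13) of vJSW, who use Little's formula to write $\mathbb EB_j^i$ as $\lambda^i$ times a mean waiting time. The policy *iss-fc* combines the greatest minimizer of (4) with FCFS. Its true cost is denoted by $C_p^u$.

**Proposition 1.** *For every $p$, we have $C_p^u\le\sum_j N_j(\alpha p)$.*

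### 3.3 A lower bound for all policies

Let $C_p^*$ be the infimum of the cost over all replenishment and allocation policies. Sharing each product's penalty among its components gives a bound that involves no allocation decisions.

**Proposition 2.** *For every $p$, every policy and every $t\ge\bar l$, we have $\mathbb ER(t)\ge\sum_jN_j(\beta p)$. Hence $C_p^*\ge\sum_jN_j(\beta p)$.*

### 3.4 One extra unit

**Proposition 3.** *Let $K\ge1$ and $c\ge h_j/\mathbb P(D_j>K\mu_j)$. Then*

$$
N_j(Kc)\le N_j(c)+h_j\qquad\text{and}\qquad N_j(c)\ge(K-1)h_j\mu_j .
$$

*In particular, $N_j(c)\to\infty$ as $c\to\infty$.*

## 4 Results

### 4.1 Asymptotic results

Let $C_p^f$ be the optimal cost among FCFS base-stock policies. We use only that $C_p^*\le C_p^f\le C_p^u$, so any other class of policies containing iss-fc could be substituted. Define

$$
p_0:=\max_{j}\ \frac{h_j}{\beta\,\mathbb P(D_j>\alpha\mu_j/\beta)}<\infty .
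$$

**Proposition 4.** *Fix any system as in Section 3.1, with back-order costs $pb^i$. Then:*

1. *$(C_p^u-C_p^f)/C_p^f\to0$ as $p\to\infty$.*
2. *$(C_p^u-C_p^*)/C_p^*\to0$ as $p\to\infty$.*
3. *$C_p^u-C_p^*\le\sum_jh_j$ for every $p\ge p_0$.*

Parts 1 and 2 are Proposition 4 of vJSW, and Part 3 strengthens the additive bound in their proof. Their Corollary 5 follows as well.

**Corollary 5.** *In the setting of Proposition 4, independent base-stock replenishment with FCFS allocation is asymptotically optimal among all policies as $p\to\infty$.*

The last proposition is not needed for the above. It shows that the absolute gap need not vanish, and that Part 3 fails for some system if $\sum_jh_j$ is multiplied by any constant below 1.

**Proposition 6.** *For every $n\ge2$ there is a system with one product and $n$ components for which*

$$
\limsup_{p\to\infty}\,(C_p^u-C_p^f)\ge\Big(1-\frac1n\Big)\sum_jh_j .
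$$

### 4.2 Discussion

The proof is short because the lower bound holds at each instant, for all policies at once. A competing policy enters only through the independence of $Y_j(t-l_j)$ and $D_j(t)$. There is no need to classify its components, to track how often it keeps low stock, or to compare rates of growth. The ISS levels are never estimated either, since we use only that they minimize (4). The two-sided tail estimates are replaced by the ratio of consecutive Poisson probabilities.

The argument also explains the result. Rationing, coordinated ordering and simultaneous stock-outs can change the effective penalty of a component only within the range from $\beta p$ to $\alpha p$. For large $p$, that whole range is worth at most one unit of stock.

## 5 Conclusions and future research

For ATO systems with Poisson demand, deterministic lead times and unit usage, three elementary inequalities prove that iss-fc is asymptotically optimal as back-order costs grow in proportion. They also bound its eventual absolute gap by $\sum_jh_j$, with the best possible coefficient.

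The threshold $p_0$ can be very large, so our bound does not explain the good performance that vJSW observe in many cases with moderate penalties. Useful guarantees in that range would have to reflect the correlation between the lead time demands of different components, which our bounds ignore.

## A Proof of propositions

**Proof of Proposition 1.** Fix base-stock levels $\vec s$ and a time $t\ge\bar l$. By (1), $\mathbb EH_j(t)=s_j-\mu_j+\mathbb EB_j(t)$. Every back-ordered demand lacks at least one component, so $B^i\le\sum_{j\in\mathcal J^i}B^i_j$. Hence

$$
\mathbb ER(t)=\sum_jh_j(s_j-\mu_j)+\sum_i(pb^i+h^i)\,\mathbb EB^i(t)\le C_{\rm iss}(\vec s\,).
$$

Under FCFS, the demands still lacking component $j$ are the latest $(D_j(t)-s_j)^+$ demands for it. Each demand for $j$ comes from product $i\in\mathcal I_j$ with probability $\lambda^i/\lambda_j$, independently of the arrival times of the demands for $j$. So $\mathbb EB^i_j(t)=(\lambda^i/\lambda_j)L_j(s_j)$, and (2) and (4) give

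$$
C_{\rm iss}(\vec s\,)=\sum_jG_j(s_j,a_{jp}),\qquad a_{jp}:=\sum_{i\in\mathcal I_j}\frac{\lambda^i}{\lambda_j}(pb^i+h^i)-h_j\in(0,\alpha p]. \tag{5}
$$

The ISS levels minimize (5). Therefore $C_p^u\le\sum_jN_j(a_{jp})\le\sum_jN_j(\alpha p)$. ∎

**Proof of Proposition 2.** By the choice of $\beta$,

$$
\sum_ib^iB^i\ge\beta\sum_i|\mathcal J^i|B^i=\beta\sum_jB_j .
$$

Since $H_j$ and $B_j$ are nonnegative, they are at least the positive and the negative part of (1), respectively. Thus $R(t)\ge\sum_jQ_j(t)$, where

$$
Q_j(t):=h_j\big(Y_j(t-l_j)-D_j(t)\big)^++\beta p\,\big(D_j(t)-Y_j(t-l_j)\big)^+ .
$$

By independence, $\mathbb EQ_j(t)=\mathbb E\,G_j\big(Y_j(t-l_j),\beta p\big)\ge N_j(\beta p)$. ∎

**Proof of Proposition 3.** Drop the index $j$, and let $y$ minimize $G(\cdot,c)$. By (3),

$$
\mathbb P(D>y)\le \frac h{h+c}<\mathbb P(D>K\mu),
$$

so $y>K\mu$. For $k>y$ we then have $\mathbb P(D=k+1)=\frac{\mu}{k+1}\mathbb P(D=k)\le\mathbb P(D=k)/K$. Consequently

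$$
L(y+1)=\sum_{k>y}(k-y)\,\mathbb P(D=k+1)\le L(y)/K .
$$

Adding one unit raises the holding term by at most $h$, so

$$
N(Kc)\le G(y+1,Kc)\le h+h\,\mathbb E(y-D)^++cL(y)=h+N(c).
$$

By (2), we also have $N(c)\ge h(y-\mu)\ge(K-1)h\mu$. As $K$ is arbitrary, $N(c)\to\infty$. ∎

**Proof of Proposition 4.** For $p\ge p_0$, Proposition 3 applies to every component with $K=\alpha/\beta$ and $c=\beta p$. Propositions 1, 3 and 2, in that order, give

$$
C_p^u\le\sum_jN_j(\alpha p)\le\sum_jN_j(\beta p)+\sum_jh_j\le C_p^*+\sum_jh_j .
$$

This is Part 3. Propositions 2 and 3 also give $C_p^*\to\infty$, so Part 2 follows. Part 1 follows from Part 2 because $C_p^*\le C_p^f\le C_p^u$. ∎

**Proof of Corollary 5.** The policy iss-fc is of the stated form, so Part 2 of Proposition 4 applies. ∎

**Proof of Proposition 6.** Take one product that uses all $n$ components, with $\lambda^1=b^1=1$ and $h_j=l_j=1$ for all $j$. Let $D$ be Poisson with mean 1, and put $q_s:=\mathbb P(D\ge s)$. If all components have base-stock level $s$, they run out together, and the FCFS cost is

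$$
F_p(s)=n\,\mathbb E(s-D)^++p\,\mathbb E(D-s)^+ .
$$

Here $a_{jp}=p+n-1$. By (3) and (5), the common ISS level is the largest $s$ with $(p+n)q_s\ge1$.

For large $s$, choose $p=\lceil1/q_s\rceil-n$, so that $1\le(p+n)q_s<1+q_s$. Since $q_{s+1}\le q_s/(s+1)$, we have $(p+n)q_{s+1}<1$, and the ISS level is exactly $s$. Therefore

$$
C_p^u-C_p^f\ge F_p(s)-F_p(s-1)=n-(p+n)q_s>n-1-q_s .
$$

As $s\to\infty$, we have $p\to\infty$ and $q_s\to0$. Since $\sum_jh_j=n$, the claim follows. ∎

## B An alternative cost criterion

Suppose the cost of a policy is defined as $\mathbb E\big[\limsup_{T}T^{-1}\int_0^TR(t)\,dt\big]$. We check that the bounds on $C_p^u$ and $C_p^*$ still hold, and with them the results of Section 4.

Under an FCFS base-stock policy, $R(t)$ for $t\ge\bar l$ is a fixed integrable function of the demands in $(t-\bar l,t]$. By the ergodic theorem, its time average converges almost surely to $\mathbb ER(\bar l)$. The two criteria therefore agree for these policies.

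For the lower bound, let $G_j^M(y)$ be the expected newsvendor cost at level $y$ and penalty $\beta p$, with the realized cost capped at $M$. Apply the reverse Fatou lemma to the time averages of the bounded process $\sum_j\min\{M,Q_j(t)\}$. By independence, as in Proposition 2, every policy costs at least $\sum_j\inf_yG_j^M(y)$.

For $M=N_j(\beta p)+1$, we have $G_j^M(y)\to M$ as $|y|\to\infty$. So $G_j^M(y)\ge N_j(\beta p)$ outside a finite set of $y$, and this remains true as $M$ grows. On that finite set, $G_j^M(y)\uparrow G_j(y,\beta p)$ by monotone convergence. Letting $M\to\infty$ gives $C_p^*\ge\sum_jN_j(\beta p)$.
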